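# Change of measure for Gaussian posteriors: the exact second-order gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Donsker–Varadhan formula is a supremum over all probability measures, whereas PAC-Bayes bounds are often evaluated only at Gaussian posteriors. Picard-Weibel and Guedj asked how much is gained by restricting this Legendre transform to a variational family. We answer this question for bounded losses and Gaussian posteriors whose covariance is known up to a constant factor. The Kullback–Leibler term in Catoni's bound can be lowered by $(1-o(1))\sqrt{V\log V}$, where $V$ is the posterior variance of the log-density ratio. This holds uniformly in the dimension, the sample size, the loss and the data distribution. A first example shows that the constant $1$ is optimal at every well-conditioned Gaussian posterior. A second shows that no change of measure based on $f$-divergences can deliver the gain.

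## 1 Introduction

PAC-Bayes bounds certify the risk of a randomised predictor from its empirical risk and from the divergence between a posterior and a prior (see Alquier, 2024, for a survey). They hold for all posteriors at once. In applications this generality is seldom used: the posterior is commonly Gaussian, both for linear classifiers (Langford and Shawe-Taylor, 2002) and for neural networks (Dziugaite and Roy, 2017).

For bounded losses, the reference results are the bound of Catoni (2007) and the PAC-Bayes-kl bound in the form given by Maurer (2004). Foong et al. (2021) show that, at a given empirical risk and divergence, no choice of convex comparator in the generic theorem of Germain et al. (2009) beats the best Catoni bound. Another line of work replaces the Kullback–Leibler (KL) divergence by other $f$-divergences (Bégin et al., 2016; Alquier and Guedj, 2018; Ohnishi and Honorio, 2021; Liu et al., 2026). For some posteriors this gives a large improvement (Kuzborskij et al., 2024).

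Picard-Weibel and Guedj (2022) derive such inequalities from the Legendre transform of the divergence. They observe that the transform decreases when its supremum is restricted to a variational family. They leave open whether the decrease is significant, and whether it can be expressed in a tractable way.

In this paper, we determine the decrease that can be guaranteed for Gaussian families. Let $V$ be the variance, under the posterior, of the log-density ratio whose mean is $\mathrm{KL}$. We prove that Catoni's bound remains true, up to an additive constant, after the substitution
$$
\mathrm{KL}\ \longrightarrow\ \mathrm{KL}-(1-\varepsilon)\sqrt{V\log V},
$$
and that it becomes false with $1+\varepsilon$. The correction has a closed form. When the posterior is a translate of the prior, it is asymptotic to $\sqrt{2\,\mathrm{KL}\log \mathrm{KL}}$. When $\mathrm{KL}$ grows as a power of the sample size $n$, it therefore dominates the logarithmic terms that distinguish the classical bounds. We also construct posteriors which share all their $f$-divergences with a Gaussian and for which the correction is invalid. To our knowledge, no such correction was previously known for arbitrary bounded losses.

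The closest earlier phenomenon that we know of comes from information theory, where $V$ is the channel dispersion (Polyanskiy et al., 2010). Kochman et al. (2020) consider uniform bits sent over a binary symmetric channel with bandwidth expansion. Using a broadcast-channel converse, they show that the expected distortion exceeds its limit by at least order $n^{-1/2}$, while separate source and channel coding gives order $\sqrt{\log n/n}$. Our first example is such a separation scheme. Our upper bound uses a different argument, since it must be uniform over losses and rates, control an exponential moment, and give the exact constant. It borrows the rotation argument of Kindler et al. (2018) for Gaussian noise sensitivity. Its last step is modelled on the relation between information and estimation error of Guo et al. (2005).

## 2 Notation

We write $\pi[D]$ for the integral of $D$ with respect to $\pi$. Predictors are indexed by $\theta\in\mathbb R^d$, and the prior is $\pi_{\mathrm p}=\mathcal N(0,I)$. The sample $S=(z_1,\dots,z_n)$ has law $\mathbb P^n$, and the loss $\ell(\theta,z)$ is measurable with values in $[0,1]$. The empirical and true risks are
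$$
R(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad \tilde R(\theta)=\mathbb P[\ell(\theta,\cdot)].
$$

For $\pi\ll\pi_{\mathrm p}$, set
$$
\iota_\pi=\log\frac{\mathrm d\pi}{\mathrm d\pi_{\mathrm p}},\qquad \mathrm{KL}(\pi)=\pi[\iota_\pi],\qquad V(\pi)=\operatorname{Var}_\pi(\iota_\pi).
$$
For $\pi=\mathcal N(\mu,\Sigma)$,
$$
V(\pi)=\mu^\top\Sigma\mu+\tfrac12\|\Sigma-I\|_F^2 .
$$

Given $\kappa\ge1$ and a matrix $0\prec\Sigma_0\preceq I$, both fixed before seeing the data, our variational family is
$$
\mathcal G(\Sigma_0,\kappa)=\{\mathcal N(\mu,\Sigma):\ \mu\in\mathbb R^d,\ \kappa^{-1}\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0\}.
$$
The quantity $s-1-\log s$ lies between $(s-1)^2/(2\max(1,s))$ and $(s-1)^2/(2\min(1,s))$. Hence $V\le2\kappa\,\mathrm{KL}$ on every such family, and $V\ge 2\,\mathrm{KL}/\kappa$ on $\mathcal G(I,\kappa)$. We call the members of $\mathcal G(I,\kappa)$ well-conditioned.

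For $\beta>0$, Catoni's comparator and the associated generalisation gap are
$$
\Phi_\beta(x,y)=-\log(1-y+ye^{-\beta})-\beta x,\qquad D(\theta,S)=n\,\Phi_\beta\big(R(\theta),\tilde R(\theta)\big).
$$
For $0<x\le y<1$, the maximum of $\Phi_\beta(x,y)$ over $\beta\geq0$ is the binary divergence $\mathrm{kl}(x,y)$. It is attained when $e^\beta$ equals the odds ratio $y(1-x)/(x(1-y))$.

We use two standard facts throughout.

- If $G=\log(\mathrm dP/\mathrm dQ)$ for probability measures $P\ll Q$, then $P(G<-t)\le e^{-t}$.
- (Poincaré inequality.) If $\nu$ is Gaussian with covariance at most $cI$, then $\operatorname{Var}_\nu(U)\le c\,\nu[|\nabla U|^2]$ for smooth $U$.

## 3 From restricted Legendre transforms to PAC-Bayes bounds

For a family $\mathcal Q$ of posteriors, the restricted Legendre transform is
$$
\mathcal L_{\mathcal Q}(D)=\sup_{\pi\in\mathcal Q}\{\pi[D]-\mathrm{KL}(\pi)\}.
$$
It is at most $\log\pi_{\mathrm p}[e^D]$, with equality when $\mathcal Q$ contains all probability measures (Csiszár, 1975; Donsker and Varadhan, 1975). Moreover, $\mathbb P^n[e^{D(\theta,\cdot)}]\le1$, with equality for $\{0,1\}$-valued losses. We therefore measure the gain from the restriction by
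$$
\Delta(\mathcal Q)=-\log\mathbb P^n\big[\exp\mathcal L_{\mathcal Q}(D)\big]\ \ge 0 .
$$
By Markov's inequality, with probability at least $1-\delta$, every $\pi\in\mathcal Q$ satisfies
$$
\pi[D]\le\mathrm{KL}(\pi)-\Delta(\mathcal Q)+\log(1/\delta).
$$
Catoni's bound uses only $\Delta\ge0$.

To bound $\Delta$ from below for a Gaussian family, we may make two reductions.

- *The family is finite.* The map $(\mu,\Sigma)\mapsto\pi[D]-\mathrm{KL}(\pi)$ is continuous, so the supremum can be taken over a countable dense subset. Monotone convergence then reduces the problem to finite subsets.
- *The loss is binary.* Attach to each observation an independent uniform variable $u\in[0,1]$, and use the loss $\mathbf 1\{u<\ell(\theta,z)\}$. The new gap has conditional mean $D$ given $S$. As $\exp\mathcal L_{\mathcal Q}$ is convex, this replacement can only decrease $\Delta$.

After these reductions, $\Delta=\Delta(\mathcal Q)$ is itself a KL divergence. Let $\pi_S$ be the first maximiser in $\mathcal L_{\mathcal Q}(D(\cdot,S))$, and write $\iota_S=\iota_{\pi_S}$. Put $w(S)=\exp(\mathcal L_{\mathcal Q}(D)+\Delta)$, and define the probability measures
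$$
P(\mathrm dS,\mathrm d\theta)=w(S)\,\mathbb P^n(\mathrm dS)\,\pi_S(\mathrm d\theta),\qquad
Q(\mathrm dS,\mathrm d\theta)=e^{D(\theta,S)}\,\mathbb P^n(\mathrm dS)\,\pi_{\mathrm p}(\mathrm d\theta).
$$
Their log-likelihood ratio
$$
G(S,\theta)=\log w(S)+\iota_S(\theta)-D(\theta,S)
$$
satisfies $P[G]=\Delta$. The negative part of $G$ has mean at most $1$, so
$$
P(G>\tau)\le\frac{1+\Delta}{\tau}\qquad(\tau>0). \tag{1}
$$

Finally, let $m(\theta)=\mathbb P^n[w(S)e^{\iota_S(\theta)}]$ be the density of the $\theta$-marginal of $P$ with respect to $\pi_{\mathrm p}$. The $\theta$-marginal of $Q$ is $\pi_{\mathrm p}$, so the data-processing inequality gives
$$
\Delta\ge P[\log m]. \tag{2}
$$

## 4 Legendre transform on a Gaussian family

Throughout this section we change variables by $\theta\mapsto\Sigma_0^{-1/2}\theta$, which leaves $\mathrm{KL}$, $V$ and $\Delta$ unchanged. The prior now has precision matrix $\Sigma_0\preceq I$. Every posterior in $\mathcal G=\mathcal G(\Sigma_0,\kappa)$ has covariance between $\kappa^{-1}I$ and $\kappa I$.

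### 4.1 Some Gaussian estimates

**Lemma 1.** *Let $\pi,\pi'\in\mathcal G$, with log-density ratios $\iota,\iota'$, and let $V=V(\pi)$.*

1. *We have $\pi[|\nabla\iota|^2]\le2\kappa V$, and $\pi[|\nabla\iota|^{2r}]^{1/r}\le C(\kappa,r)V$ for all $r\ge1$.*
2. *For $0\le a<1$, the function $\psi(a)=\log\pi[e^{-a(\iota-\mathrm{KL}(\pi))}]$ satisfies*
$$(1+\kappa a)^{-3}V\le\psi''(a)\le(1-a)^{-3}V.$$
3. *We have*
$$\pi_{\mathrm p}\Big[\exp\Big(\frac{\iota+\iota'}2+\frac{|\nabla\iota-\nabla\iota'|^2}{32\kappa}\Big)\Big]\le1 .$$

*Proof.* Let $\pi=\mathcal N(\mu,\Sigma)$. In suitable coordinates $\xi_j$, which are independent standard Gaussians under $\pi$,
$$
\iota-\mathrm{KL}(\pi)=\sum_j\Big(b_j\xi_j+\frac{x_j}2(\xi_j^2-1)\Big),\qquad V=\sum_j\Big(b_j^2+\frac{x_j^2}2\Big).
$$
Here the $x_j\in(-1,\kappa-1]$ are the eigenvalues of $\Sigma^{1/2}\Sigma_0\Sigma^{1/2}-I$. Since $|\nabla\iota|^2\le\kappa\sum_j(b_j+x_j\xi_j)^2$, Minkowski's inequality gives the first claim. Gaussian integration gives
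$$
\psi''(a)=\sum_j\Big(\frac{b_j^2}{(1+ax_j)^3}+\frac{x_j^2}{2(1+ax_j)^2}\Big),
$$
which proves the second.

For the third, let $Z=\pi_{\mathrm p}[e^{(\iota+\iota')/2}]\le1$ and $\nu=Z^{-1}e^{(\iota+\iota')/2}\pi_{\mathrm p}$. The measure $\nu$ is Gaussian, with covariance at least $\kappa^{-1}I$. In suitable standard Gaussian coordinates for $\nu$,
$$
\varphi:=\frac{\iota-\iota'}2=\text{const}+\sum_j\Big(c_j\xi_j+\frac{y_j}2\xi_j^2\Big).
$$
We have $\nu[e^{\varphi}]=\nu[e^{-\varphi}]=1/Z$. This forces $|y_j|<1$, and multiplying the two identities yields
$$
-2\log Z=\sum_j\Big(\frac{c_j^2}{1-y_j^2}-\frac12\log(1-y_j^2)\Big)\ge\frac12\sum_j(c_j^2+y_j^2).
$$
Also $|\nabla\iota-\nabla\iota'|^2\le4\kappa\sum_j(c_j+y_j\xi_j)^2$. For $|y|\le1$,
$$
\mathbb E\,e^{(c+y\xi)^2/8}=(1-y^2/4)^{-1/2}\exp\Big(\frac{c^2/8}{1-y^2/4}\Big)\le e^{(c^2+y^2)/6}.
$$
The integral in the third claim is thus at most $Z\cdot Z^{-2/3}\le1$. ∎

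The next lemma joins two independent draws from a posterior by $k$ small steps. Each step reveals only $O(V/k^2)$ further information about which posterior is being used.

**Lemma 2.** *Let $k\ge3\kappa$ be an even integer. There is a Markov kernel $M$ on $\mathbb R^d$ with the following property. For each $\pi\in\mathcal G$, there are a kernel $M_\pi$ and random variables $\theta_0,\dots,\theta_k$, each of law $\pi$, such that:*

- *$\theta_0$ and $\theta_k$ are independent;*
- *each consecutive pair $(\theta,\theta')$ has law $\pi(\mathrm d\theta)M_\pi(\theta,\mathrm d\theta')$;*
- *for such a pair, $Y=\log\frac{\mathrm dM_\pi(\theta,\cdot)}{\mathrm dM(\theta,\cdot)}(\theta')$ has mean at most $C(\kappa)V(\pi)/k^2$ and variance at most $C(\kappa)V(\pi)$.*

*Proof.* Let $\alpha$ be a right angle divided by $k$, and put $h=\kappa\sin^2\alpha$. Then $h\le3\kappa/k^2\le1/(2\kappa)$. For $\pi=\mathcal N(\mu,\Sigma)$, define
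$$
A=(I-h\Sigma^{-1})^{1/2},\qquad A_0=(I-h\Sigma_0)^{1/2},
$$
$$
M_\pi(\theta,\cdot)=\mathcal N(\mu+A(\theta-\mu),hI),\qquad M(\theta,\cdot)=\mathcal N(A_0\theta,hI).
$$
Under $\pi\otimes M_\pi$, the pair is jointly Gaussian, both marginals are $\pi$, and the cross-covariance is $A\Sigma$.

To construct the sequence, set $T=A/\cos\alpha$. We have $T\preceq I$ because $h\Sigma^{-1}\succeq(\sin^2\alpha) I$. Take independent standard Gaussian vectors $\xi,\xi',\xi''$, and put $\zeta_j=\cos(j\alpha)\xi+\sin(j\alpha)\xi'$. Define
$$
\theta_j=\begin{cases}\mu+\Sigma^{1/2}\zeta_j,&j\text{ even},\\ \mu+\Sigma^{1/2}\big(T\zeta_j+(I-T^2)^{1/2}\xi''\big),&j\text{ odd}.\end{cases}
$$
Each $\theta_j$ has law $\pi$, and consecutive terms have cross-covariance $A\Sigma$. The endpoints are functions of $\xi$ and $\xi'$ respectively, so they are independent.

It remains to bound $Y$. The means of the two kernels differ by
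$$
W=(I-A_0)\mu+(A-A_0)(\theta-\mu).
$$
Thus $Y=|W|^2/(2h)+\langle W,\zeta\rangle/\sqrt h$, with $\zeta$ a standard Gaussian vector independent of $\theta$. We have $|(I-A_0)\mu|\le h|\Sigma_0\mu|$. The identity $A(A-A_0)+(A-A_0)A_0=A^2-A_0^2$, together with $A,A_0\succeq I/2$, gives $\|A-A_0\|_F\le h\|\Sigma^{-1}-\Sigma_0\|_F$. Since
$$
\nabla\iota_\pi=\Sigma_0\mu+(\Sigma_0-\Sigma^{-1})(\theta-\mu),
$$
it follows that
$$
\mathbb E|W|^2\le\kappa^2h^2\,\pi[|\nabla\iota_\pi|^2]\le2\kappa^3h^2V(\pi).
$$
This bounds the mean of $Y$.

The spectra of $A$ and $A_0$ lie in $[1-h\kappa,1]$, so $W$ has covariance at most $\kappa^3h^2I$. The Poincaré inequality gives $\operatorname{Var}|W|^2\le4\kappa^3h^2\,\mathbb E|W|^2$. Hence $\operatorname{Var}Y\le(\kappa^3+1/h)\,\mathbb E|W|^2\le C(\kappa)V(\pi)$. ∎

### 4.2 Consequences of a nearly tight change of measure

For a binary loss, the divergences between the measures $e^{D(\theta,\cdot)}\mathbb P^n$ are comparable to a distance, rather than to the square of one. Consequently, $k$ steps of size $V/k^2$ add up to only $V/k$.

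**Lemma 3.** *Suppose that $\ell$ is binary and $\beta\le B$. There is a pseudometric $\rho$ on $\mathbb R^d$ such that*
$$
H(\theta,\theta'):=-\log\mathbb P^n\big[e^{(D(\theta,\cdot)+D(\theta',\cdot))/2}\big]\ge\frac{e^{-B}}{16}\rho(\theta,\theta'), \tag{3}
$$
$$
\log\mathbb P^n\big[e^{2D(\theta,\cdot)-D(\theta',\cdot)}\big]\le e^{3B}\rho(\theta,\theta'). \tag{4}
$$

*Proof.* Write $f=\ell(\theta,\cdot)-\ell(\theta',\cdot)$ and set
$$
\rho(\theta,\theta')=n\beta^2\,\mathbb E|f(z)-f(z')|,
$$
where $z,z'$ are independent with law $\mathbb P$. This is a pseudometric. Since $|f(z)-f(z')|\in\{0,1,2\}$, we have $\rho/2\le n\beta^2\operatorname{Var}_{\mathbb P}f\le\rho$.

Let $\Lambda(s)=\log\mathbb P^n[e^{(1-s)D(\theta,\cdot)+sD(\theta',\cdot)}]$. Then $\Lambda''(s)$ is $n\beta^2$ times the variance of $f$ under a tilted version of $\mathbb P$. The log-density of this tilt is bounded in absolute value by $B(|s|+|1-s|)$. Therefore $\Lambda''\ge e^{-B}\rho/2$ on $[0,1]$, and $\Lambda''\le e^{3B}\rho$ on $[-1,1]$.

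As $\Lambda(0)=\Lambda(1)=0$, we have $\Lambda(s)=s(s-1)\Lambda''(t)/2$ for some $t$ in the convex hull of $\{0,1,s\}$. Taking $s=1/2$ and $s=-1$ gives the result. ∎

We now show that, when $\Delta$ is small, a single draw from the selected posterior essentially reveals the gradient of its log-density at that point.

**Proposition 1.** *Suppose that $\ell$ is binary, that $\beta\le B$, and that $\mathcal Q\subset\mathcal G$ is finite with $V\le v$ on $\mathcal Q$. Draw $(S,\theta)$ from $P$. Given $\theta$, let $S'$ be an independent copy of $S$, and put*
$$
\Xi=|\nabla\iota_S(\theta)-\nabla\iota_{S'}(\theta)|^2 .
$$
*Then, for every $\eta>0$,*
$$
\Pr(\Xi>\eta v)\le C(\eta,\kappa,B)\,\frac{1+\Delta}{v}.
$$

*Proof.* Fix an even $k\ge3\kappa$, to be chosen in terms of $\eta,\kappa,B$, and put $\tau=v/k^2$. Call an event *rare* if its probability is at most $C(k,\kappa,B)(1+\Delta)/v$. The event $\{G>\tau\}$ is rare by (1). Any event of probability at most $e^{-\tau}$, or at most $C(\kappa)v/\tau^2$, is also rare.

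*Step 1: independent draws from $\pi_S$ have nearly the same loss function.* Draw $S$ from $P$, and then $\theta_0,\dots,\theta_k$ from Lemma 2 applied to $\pi_S$. For a consecutive pair $(\theta,\theta')$, compare the law of $(S,\theta,\theta')$ with the probability measure
$$
\pi_{\mathrm p}(\mathrm d\theta)\,M(\theta,\mathrm d\theta')\,e^{H(\theta,\theta')+(D(\theta,S)+D(\theta',S))/2}\,\mathbb P^n(\mathrm dS).
$$
The log-likelihood ratio is
$$
G_2=\log w(S)+\iota_S(\theta)+Y-H(\theta,\theta')-\tfrac12\big(D(\theta,S)+D(\theta',S)\big).
$$
Rearranging,
$$
H(\theta,\theta')=\frac{G(S,\theta)+G(S,\theta')}2+\frac{\iota_S(\theta)-\iota_S(\theta')}2+Y-G_2 .
$$
Both $(S,\theta)$ and $(S,\theta')$ have law $P$, so the first term is at most $\tau$ outside a rare event. By Chebyshev's inequality given $S$, the second term is at most $\tau$ and $Y\le(C(\kappa)+1)\tau$, again outside a rare event. Finally, $-G_2\le\tau$ except with probability at most $e^{-\tau}$.

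Apply (3) to the $k$ pairs and use the triangle inequality. Outside a rare event,
$$
\rho(\theta_0,\theta_k)\le C_1v/k, \tag{5}
$$
where $C_1$ depends on $\kappa$ and $B$ but not on $k$.

*Step 2: replacing $\theta$ by a fresh draw.* Given $(S,\theta,S')$, draw $\theta''$ from $\pi_{S'}$. The triple $(S',\theta,\theta'')$ has the law of $(S,\theta_0,\theta_k)$ in Step 1. Thus $\rho(\theta,\theta'')\le C_1v/k$ outside a rare event.

Put $u=2\tau+e^{3B}C_1v/k$. Given $\theta$, the variables $S$ and $\theta''$ are independent. On $\{G\le\tau\}$ we have $\mathrm dP\le e^\tau\mathrm dQ$. Hence Markov's inequality and (4) give
$$
\Pr\big(G(S,\theta)\le\tau,\ \rho(\theta,\theta'')\le C_1v/k,\ D(\theta,S)-D(\theta'',S)>u\big)\le e^{\tau-u+e^{3B}C_1v/k}=e^{-\tau}.
$$
Also $P(m<e^{-\tau})\le e^{-\tau}$. Since $w(S)e^{\iota_S(\theta)}=e^{G(S,\theta)+D(\theta,S)}$, the event
$$
E=\big\{m(\theta)\ge e^{-\tau},\quad w(S)e^{\iota_S(\theta)}\le e^{\tau+u+D(\theta'',S)}\big\}
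$$
has a rare complement.

*Step 3: comparing the two posteriors.* The law of $(S,\theta,S',\theta'')$ is
$$
\frac{w(S)\,e^{\iota_S(\theta)}\,e^{\iota_{S'}(\theta)}}{m(\theta)}\ \pi_{\mathrm p}(\mathrm d\theta)\,\mathbb P^n(\mathrm dS)\,P(\mathrm dS',\mathrm d\theta'').
$$
On $E\cap\{\iota_{S'}(\theta)\le\iota_S(\theta)\}$, the fraction is at most
$$
e^{2\tau+u}\,e^{D(\theta'',S)}\,e^{(\iota_S(\theta)+\iota_{S'}(\theta))/2}.
$$
Integrate this bound first in $\theta$ over $\{\Xi>\eta v\}$, using Lemma 1(3). Then integrate in $S$, using $\mathbb P^n[e^{D(\theta'',\cdot)}]=1$. We obtain
$$
\Pr\big(E,\ \iota_{S'}(\theta)\le\iota_S(\theta),\ \Xi>\eta v\big)\le\exp\Big(2\tau+u-\frac{\eta v}{32\kappa}\Big).
$$
Choose $k$ so that $5/k^2+e^{3B}C_1/k\le\eta/(32\kappa)$. The right-hand side is then at most $e^{-\tau}$, so $\{\iota_{S'}(\theta)\le\iota_S(\theta),\ \Xi>\eta v\}$ is rare. Since $S$ and $S'$ are exchangeable given $\theta$, the event $\{\Xi>\eta v\}$ has at most twice this probability. ∎

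### 4.3 The upper bound

Write $g(v)=\sqrt{v\log(1+v)}$.

**Theorem 1 (Restricted Legendre transform).** *For $\kappa\ge1$, $B>0$ and $\varepsilon\in(0,1)$, there are constants $v_0$ and $C$, depending only on these three numbers, such that the following holds. For all $d$, $n$, $\Sigma_0$, $\ell$, $\mathbb P$ and $\beta\in(0,B]$, and all $v\ge v_0$,*
$$
\Delta\big(\{\pi\in\mathcal G(\Sigma_0,\kappa):\ v-1\le V(\pi)\le v\}\big)\ge(1-\varepsilon)\sqrt{v\log v}. \tag{6}
$$
*Moreover,*
$$
\mathbb P^n\Big[\exp\sup_{\pi\in\mathcal G(\Sigma_0,\kappa)}\big\{\pi[D]-\mathrm{KL}(\pi)+(1-\varepsilon)\,g(V(\pi))\big\}\Big]\le C. \tag{7}
$$

*Proof of Theorem 1.* For (6), we may assume by Section 3 that the family is finite and the loss binary. We may also assume $\Delta\le\sqrt{v\log v}$. Below, $o(1)$ refers to $v\to\infty$ and is uniform in everything except $\kappa,B,\varepsilon$.

Extend $P$ to $(S,\theta,S')$ as in Proposition 1, and take $\eta=\varepsilon^2/(16\kappa)$. Then
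$$
P(\Xi>\eta v)\le v^{-1/2+o(1)}. \tag{8}
$$

*Step 1: tilting the posteriors towards the prior.* Let $\psi_S$ be the function of Lemma 1(2) for $\pi_S$, and let $a_*=(1-\varepsilon)\sqrt{(\log v)/v}$. We have $\psi_S(0)=\psi_S'(0)=0$, and $\psi_S''=(1+o(1))v$ on $[0,2a_*]$. For $0\le a\le a_*$, let $P_a$ have density
$$
L_a=\exp\big(-a(\iota_S(\theta)-\mathrm{KL}(\pi_S))-\psi_S(a)\big)
$$
with respect to $P$. The law of $S$, and the law of $S'$ given $(S,\theta)$, are unchanged. Given $S$, the variable $\theta$ is now Gaussian with precision $(1-a)\Sigma^{-1}+a\Sigma_0$, where $\Sigma$ is the covariance of $\pi_S$. For large $v$, its covariance is at most $2\kappa I$.

Since $P[L_a^{1+\varepsilon}\mid S]=\exp\big(\psi_S((1+\varepsilon)a)-(1+\varepsilon)\psi_S(a)\big)$,
$$
\|L_a\|_{L^{1+\varepsilon}(P)}\le v^{\varepsilon(1-\varepsilon)^2/2+o(1)}.
$$
Both $(S,\theta)$ and $(S',\theta)$ have law $P$, so Lemma 1(1) gives $\|\Xi\|_{L^r(P)}\le C(\kappa,r)v$. Apply Hölder's inequality to $L_a\mathbf 1\{\Xi>\eta v\}\,\Xi$, with exponents $1+\varepsilon$, $1/(\varepsilon(1-\varepsilon))$ and $(1+\varepsilon)/\varepsilon^3$. Together with (8), this yields, for large $v$,
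$$
P_a[\Xi]\le\eta v+v^{1-\varepsilon^2(1-\varepsilon)/2+o(1)}\le2\eta v. \tag{9}
$$

*Step 2: following $\log m$ along the tilt.* Put $U=\iota_S-\log m$. The function $m$ is a finite mixture of the densities $e^{\iota_\pi}$, so $\nabla\log m(\theta)=P[\nabla\iota_{S'}(\theta)\mid\theta]$. By Jensen's inequality, $|\nabla U|^2\le P[\Xi\mid S,\theta]$. The Poincaré inequality and (9) give
$$
P_a\big[\operatorname{Var}_{P_a}(U\mid S)\big]\le4\kappa\eta v=\varepsilon^2v/4 .
$$
Moreover, $\operatorname{Var}_{P_a}(\iota_S\mid S)=\psi_S''(a)$. As $\log m$ has at most quadratic growth, we may differentiate under the integral. By Cauchy–Schwarz, for large $v$,
$$
\begin{aligned}
\frac{\mathrm d}{\mathrm da}P_a[\log m]
&=-P_a\big[\operatorname{Cov}_{P_a}(\log m,\iota_S\mid S)\big]\\
&=-P_a[\psi_S''(a)]+P_a\big[\operatorname{Cov}_{P_a}(U,\iota_S\mid S)\big]\\
&\le-\big(1-\varepsilon/2-o(1)\big)v\ \le\ -(1-\varepsilon)v .
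\end{aligned} \tag{10}
$$

*Step 3: the endpoint.* We have $P[1/m]=1$, so the Donsker–Varadhan inequality gives
$$
P_{a_*}[-\log m]\le P_{a_*}[\log L_{a_*}]=P\big[a_*\psi_S'(a_*)-\psi_S(a_*)\big]\le\log v .
$$
Integrating (10) over $[0,a_*]$ and using (2),
$$
\Delta\ge P[\log m]\ge(1-\varepsilon)^2\sqrt{v\log v}-\log v .
$$
Running the argument with $\varepsilon/3$ in place of $\varepsilon$ proves (6).

For (7), apply (6) with $\varepsilon/2$, and let $v_0$ be a corresponding integer threshold. The posteriors with $V\le v_0$ contribute at most $e^{g(v_0)}$, because $\Delta\ge0$. The others contribute at most
$$
\sum_{v=v_0+1}^\infty\exp\Big((1-\varepsilon)g(v)-(1-\varepsilon/2)\sqrt{v\log v}\Big)<\infty .\qquad∎
$$

**Remark 1 (Origin of the constant).** A gain of about $\sqrt V$ leaves an exceptional probability of about $V^{-1/2}$ in Proposition 1. An event of that probability stays unlikely when $\iota_S$ is shifted by slightly fewer than $\sqrt{\log V}$ standard deviations. Over this whole range, $\log m$ has to follow $\iota_S$, and each standard deviation contributes $\sqrt V$ to (2).

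## 5 Application to Learning Theory

Define the corrected penalisation
$$
\mathrm{KL}_\varepsilon(\pi)=\mathrm{KL}(\pi)-(1-\varepsilon)\,g(V(\pi)).
$$

**Corollary 1.** *There is $C=C(\kappa,B,\varepsilon)$ such that each of the following statements holds with probability at least $1-\delta$, simultaneously for all $\pi\in\mathcal G(\Sigma_0,\kappa)$.*

1. *For a fixed $\beta\in(0,B]$,*
$$n\,\Phi_\beta\big(\pi[R],\pi[\tilde R]\big)\le\mathrm{KL}_\varepsilon(\pi)+\log\frac C\delta. \tag{11}$$
2. *For a fixed temperature $\lambda>0$,*
$$\pi[\tilde R]\le\pi[R]+\lambda\,\mathrm{KL}_\varepsilon(\pi)+\lambda\log\frac C\delta+\frac1{8n\lambda}.$$
3. *Whenever the odds ratio of $\pi[\tilde R]$ to $\pi[R]$ lies in $[1,e^B]$,*
$$n\,\mathrm{kl}\big(\pi[R],\pi[\tilde R]\big)\le\mathrm{KL}_\varepsilon(\pi)+\log\frac{C\sqrt n}\delta .$$

*Proof.* The first statement follows from (7), Markov's inequality and the convexity of $\Phi_\beta$.

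For the second, take $\beta=1/(n\lambda)$. If $\beta\le8$, apply the first statement with $B=8$, together with Hoeffding's lemma $\Phi_\beta(x,y)\ge\beta(y-x)-\beta^2/8$. If $\beta>8$, the last term exceeds $1$. The claim is then immediate for large $C$, since $V\le2\kappa\,\mathrm{KL}$ bounds $\mathrm{KL}_\varepsilon$ from below.

For the third, apply a union bound over the $\lceil\sqrt n\rceil$ multiples of $B/\lceil\sqrt n\rceil$ in $(0,B]$. The maximising $\beta$ is within $B/\sqrt n$ of this grid, and $|\partial_\beta^2\Phi_\beta|\le1/4$. Rounding therefore costs at most $B^2/8$. ∎

**Remark 2.** For $\pi=\mathcal N(\mu,I)$, we have $V=|\mu|^2$. The usual penalty $|\mu|^2/2$ becomes
$$
\tfrac12|\mu|^2-(1-\varepsilon)\,|\mu|\sqrt{\log(1+|\mu|^2)} .
$$
All posteriors $\mathcal N(\mu,\sigma^2I)$ with $\sigma\le1$ are covered by a union bound over $\Sigma_0=2^{-j}I$, with $\kappa=2$ and weights $1/((j+1)(j+2))$ for $j\ge0$. This adds at most $2\log(2+\log_2\sigma^{-2})$ to the penalty.

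## 6 Some lower bounds

We work again with the standard Gaussian prior. Fix $\pi\in\mathcal G(I,\kappa)$ on $\mathbb R^d$, and write $K=\mathrm{KL}(\pi)$ and $V=V(\pi)$. Recall that $2K/\kappa\le V\le2\kappa K$. Assume $K\ge2$, and let $n\ge3K$ be any integer.

For $s\in[0,K]$, let $x_s\in(0,1/2]$ solve $n\,\mathrm{kl}(x_s,1/2)=s$. Pinsker's inequality gives $1/2-x_K\le\sqrt{K/(2n)}$, so $x_K>1/11$. We use the parameter $\beta$ that is optimal at $x_K$:
$$
\beta=\log\frac{1-x_K}{x_K}\le\min\big(3,\,16\sqrt{K/n}\big). \tag{12}
$$
In both examples the true risk is identically $1/2$. The relevant comparator is therefore the affine function
$$
F(x):=n\,\Phi_\beta(x,1/2)=K-n\beta(x-x_K)=n\,\mathrm{kl}(x,1/2)-n\,\mathrm{kl}(x,x_K).
$$

**Lemma 4.** *Let $X$ be the mean of $n$ independent fair bits. For $1\le s\le K$,*
$$
\Pr\Big(F(X)\ge s-7(K-s)^2/K-48\sqrt K\Big)\ge e^{-s}.
$$

*Proof.* We first show that $\Pr(X\le x_s+3/\sqrt n)\ge e^{-s}$. If $x_s+2/\sqrt n\ge1/2$, Chebyshev's inequality gives probability at least $3/4$.

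Otherwise, give the bits mean $x_s+2/\sqrt n$. Under this law, $X\in[x_s+1/\sqrt n,\,x_s+3/\sqrt n]$ with probability at least $3/4$. The likelihood ratio with respect to fair bits decreases in $X$. On this event it is thus at most
$$
\exp\big(n\,\mathrm{kl}(x_s+1/\sqrt n,1/2)\big)\le e^{s-2},
$$
where we used that $\mathrm{kl}(\cdot,1/2)$ decreases on $[0,1/2]$ and has second derivative at least $4$. Under fair bits, the event has probability at least $\frac34e^{2-s}\ge e^{-s}$.

By (12), $F(x_s+3/\sqrt n)\ge F(x_s)-48\sqrt K$. Convexity gives $x_s-x_K\le(1/2-x_K)(K-s)/K$. Hence
$$
s-F(x_s)=n\,\mathrm{kl}(x_s,x_K)\le\frac{n(x_s-x_K)^2}{x_K(1-x_K)}\le\frac{7(K-s)^2}{K}.\qquad∎
$$

### 6.1 Optimality of the correction

On $(\mathbb R^d)^N$, let $\pi_j$ be the product measure equal to $\pi$ on the $j$-th block and to the standard Gaussian on the others. These *copies* of $\pi$ belong to $\mathcal G(I,\kappa)$ and have the same $\mathrm{KL}$ and $V$ as $\pi$.

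**Theorem 2.** *For $\kappa\geq1$ and $\varepsilon\in(0,1)$, there is $K_0$ such that the following holds for all $\pi$, $n$ and $\beta$ as above with $K\ge K_0$. There are $N$, a binary loss on $(\mathbb R^d)^N$ and a data distribution such that, with probability at least $1-2e^{-K}$,*
$$
\max_{j\le N}\ n\,\Phi_\beta\big(\pi_j[R],\pi_j[\tilde R]\big)\ge K-(1+\varepsilon)\sqrt{V\log V}.
$$

*Proof of Theorem 2.* Put $t=K-(1+\varepsilon/2)\sqrt{V\log V}$ and $N=\lfloor e^t/K\rfloor$. Apply Chernoff's bound with $a=(K-t)/V$. By Lemma 1(2), for large $K$,
$$
\pi(\iota_\pi\le t)\le e^{\psi(a)-a(K-t)}=V^{-(1+\varepsilon/2)^2/2+o(1)}\le K^{-1/2}.
$$
We use the threshold decoder of Shannon (1957). Let $J(\theta)$ be the first block on which $\iota_\pi$ exceeds $t$, with $J=1$ if there is none. Since $\pi_{\mathrm p}(\iota_\pi>t)\le e^{-t}$,
$$
\pi_j(J\ne j)\le K^{-1/2}+Ne^{-t}\le2K^{-1/2}.
$$

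Let $z$ be uniform on $\{0,1\}^N$, and let $\ell(\theta,z)$ be its $J(\theta)$-th coordinate. Then $\tilde R\equiv1/2$ and $R(\theta)=X_{J(\theta)}$, where $X_1,\dots,X_N$ are independent copies of $X$.

Apply Lemma 4 with $s=t-3\log K$, so that $Ne^{-s}\ge K$. With probability at least $1-e^{-K}$, some $j$ satisfies $F(X_j)\ge t-C(\kappa)\sqrt K>0$.

By Hoeffding's inequality, all the $X_i$ are at most $1/2+\sqrt{K/n}$, with probability at least $1-Ne^{-2K}\ge1-e^{-K}$. By (12), this implies $F(X_i)\ge-27K$ for all $i$. On the intersection of the two events,
$$
F(\pi_j[R])=\sum_i\pi_j(J=i)\,F(X_i)\ge(1-2K^{-1/2})\big(t-C(\kappa)\sqrt K\big)-54\sqrt K .
$$
The right-hand side is $t-O_\kappa(\sqrt K)$, and $\sqrt K=o(\sqrt{V\log V})$. ∎

**Remark 3.** Taking $n$ large makes $\beta$ as small as desired. Hence, for every $B>0$, no coefficient larger than $1$ can replace $1-\varepsilon$ in (6), (7) or (11). The example starts from an arbitrary well-conditioned $\pi$ and only adds unused coordinates. Among dimension-free corrections that are unchanged by such padding, $\sqrt{V\log V}$ is therefore asymptotically optimal at each of these posteriors.

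### 6.2 The gain is invisible to $f$-divergences

The divergence $\mathcal D_f(\pi,\pi_{\mathrm p})=\pi_{\mathrm p}[f(\mathrm d\pi/\mathrm d\pi_{\mathrm p})]$ depends only on the law of the density ratio. The same is true of $V$. One might therefore hope to obtain Corollary 1 from a well-chosen $f$. The following rearrangement shows that this is impossible.

**Theorem 3.** *Let $\pi$, $n$ and $\beta$ be as above. There are a binary loss on $\mathbb R^{n^3}$ and a data distribution with the following property. With probability at least $1-1/n$, some posterior $\pi'$ satisfies $\mathcal D_f(\pi',\pi_{\mathrm p})=\mathcal D_f(\pi,\pi_{\mathrm p})$ for every $f$, $V(\pi')=V$, and*
$$
n\,\Phi_\beta\big(\pi'[R],\pi'[\tilde R]\big)\ge K-C(\kappa)\sqrt K .
$$

*Proof of Theorem 3.* Let $z=(i,y)$ be uniform on $\{1,\dots,n^3\}\times\{0,1\}$, and set
$$
\ell(\theta,z)=\big|y-\mathbf 1\{\theta_i>0\}\big|. \tag{13}
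$$
Then $\tilde R\equiv1/2$. With probability at least $1-1/n$, the sampled indices are distinct. Fix such a sample. Under $\pi_{\mathrm p}$, the variable $R(\theta)$ has the law of $X$.

The prior has no atoms. There is thus a function $U(\theta)$, uniform on $(0,1)$ under $\pi_{\mathrm p}$, such that $F(R)$ is almost surely a non-increasing, left-continuous function of $U$. Let $q$ be the non-increasing rearrangement of $\mathrm d\pi/\mathrm d\pi_{\mathrm p}$ on $(0,1)$, and put $\pi'=q(U)\,\pi_{\mathrm p}$. The two density ratios have the same law under their priors. All $f$-divergences therefore agree, and $\iota'=\log q(U)$ has mean $K$ and variance $V$ under $\pi'$.

As $q$ is non-increasing with integral $1$, we have $q(u)\le1/u$, and so $U\le e^{-\iota'}$. On $\{\iota'\ge1\}$, Lemma 4 with $s=\min(\iota',K)$ gives
$$
F(R)\ge K-|\iota'-K|-7(\iota'-K)^2/K-48\sqrt K .
$$
Chebyshev's inequality gives $\pi'(\iota'<1)\le C(\kappa)/K$. Consequently,
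$$
\pi'\big[F(R)\mathbf 1\{\iota'\ge1\}\big]\ge K-C(\kappa)\sqrt K .
$$
On the complementary set, the density of $\pi'$ is at most $e$. By (12), $\mathbb E[F(X)^2]\le CK^2$. Cauchy–Schwarz then gives
$$
\big|\pi'\big[F(R)\mathbf 1\{\iota'<1\}\big]\big|\le\big(\pi'(\iota'<1)\cdot e\,\mathbb E[F(X)^2]\big)^{1/2}\le C(\kappa)\sqrt K .
$$
Since $F$ is affine, $F(\pi'[R])=\pi'[F(R)]$, and the result follows. ∎

**Remark 4.** For fixed $\delta$ and large $K$, the posterior $\pi'$ violates (11). Any argument that uses the posterior only through its mean risks and its $f$-divergences to the prior applies equally to $\pi'$. No such argument can prove (11), even if it is optimised over the generator $f$, the temperature, the shift and the comparator.

## 7 Perspectives

### 7.1 The role of the assumptions

The gain depends on the form of the variational family. For the loss (13), $D$ is a sum of functions of single coordinates, so the unrestricted maximiser is a product measure. The mean-field family with arbitrary marginals therefore has $\Delta=0$ for this problem.

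Boundedness of the loss cannot be weakened to sub-Gaussianity. Take $\ell(\theta,z)=\langle\theta/|\theta|,z\rangle$ with $z\sim\mathcal N(0,I)$. Each loss is a standard Gaussian, and the analogue of $D$ is $-n\beta R-n\beta^2/2$. As $d\to\infty$, the supremum of $\mathcal N(\mu,I)[-R]$ over $|\mu|=r$ tends to $r/\sqrt n$ in probability. With $\beta=r/\sqrt n$, the supremum of the mean gap thus tends to $r^2/2$, which is the full KL divergence.

Some upper bound on the covariance is also needed. For $\mathcal N(0,\sigma^2)$ in dimension one, $\mathrm{KL}_\varepsilon\to-\infty$ as $\sigma\to\infty$.

### 7.2 Remaining questions

We do not know whether Theorem 1 holds for all $\Sigma\preceq\kappa I$ at once, without a reference matrix $\Sigma_0$. Optimality is proved only for well-conditioned posteriors, although the upper bound also covers those with $\mathrm{KL}\gg V$. The condition $\beta\le B$ leaves the kl form open when the empirical risk is negligible compared with the true risk. Finally, the constants produced by our proof are large, and much better ones would be needed to improve numerical certificates.

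## 8 Conclusion

For bounded losses, restricting the Legendre transform of the KL divergence to a Gaussian family with covariance known up to a constant factor yields a strictly better PAC-Bayes bound once $V$ is large. For well-conditioned posteriors, the best dimension-free penalisation is $\mathrm{KL}-(1+o(1))\sqrt{V\log V}$. The leading term of the classical bounds is thus optimal even for Gaussians, and the next term is explicit and unbounded. That term comes from the geometry of the posterior and cannot be recovered from its $f$-divergences.
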